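# Robinson Stable Descriptions of Solution Maps via Variational Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson stability can be gained or lost when the same solution map is described by different constraints. We determine which set-valued mappings admit a Robinson stable description by finitely many smooth inequalities. For $C^1$ data, they are the inner semicontinuous, uniformly subsmooth mappings whose tangent cones satisfy a pigeonhole condition. For $C^r$ data we obtain a criterion in terms of the ridges of a set. When $r=2$, it characterizes intrinsically the fully subamenable sets of Gfrerer and Mordukhovich. Such a set is fully amenable exactly when its tangent cones have locally constant dimension. Applications include a simple test for semialgebraic mappings and a theorem on elimination of variables.

## 1. Introduction and Discussion

This paper concerns an inverse problem for the parametric constraint systems of nonlinear programming,
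$$g(p,x)\in\mathbb R^l_-\quad\text{with }x\in\mathbb R^n,\ p\in P,\tag{1.1}$$
where an equality counts as two inequalities. We start from a mapping $\Gamma\colon P\rightrightarrows\mathbb R^n$ with closed graph $G$ and a point $\bar z=(\bar p,\bar x)\in G$, and we look for a well-behaved system (1.1) that produces $\Gamma$ near $\bar z$. Throughout, $(P,\rho)$ is a locally compact metric space. We call $g$ *partially $C^1$* if $g$ and $\nabla_xg$ are jointly continuous around $\bar z$.

**Definition 1.1 (Robinson stable description).** A partially $C^1$ mapping $g$ is a *Robinson stable description* of $\Gamma$ at $\bar z$ if there are $\kappa>0$ and an open neighborhood $V\times U$ of $\bar z$ such that $g\le0$ on $G\cap(V\times U)$ and
$$\operatorname{dist}\big(x;\Gamma(p)\big)\le\kappa\operatorname{dist}\big(g(p,x);\mathbb R^l_-\big)\quad\text{for all }(p,x)\in V\times U.\tag{1.2}$$

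Then $\Gamma$ agrees locally with the solution map of (1.1), and (1.2) is the property that Gfrerer and Mordukhovich [7] named after Robinson [18]. If $P$ is a singleton, $\Gamma$ is just a closed set $\Omega$, and we speak of a *subregular description* of $\Omega$. By Hoffman's lemma, $\Omega$ has a subregular $C^2$ description if and only if it is *fully subamenable* in the sense of [7, Definition 2.2].

The choice of description matters. For $n=1$ the system $x^2\le p^2$ is not Robinson stable at the origin, while the equivalent system $\pm x\le|p|$ is. For $n=2$ no such repair of $\|x\|^2\le p^2$ exists (Example 5.2). This leads to the following question.

*Which mappings have a Robinson stable description, and which sets are fully subamenable?*

The known criteria for (1.2), such as those in [7, 15, 18], test a given system. Lu [14] and Kruger, Minchenko and Outrata [10] do change the system. Starting from nonparametric constraints that satisfy a constant rank condition, they reach the Mangasarian–Fromovitz constraint qualification (MFCQ).

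Intrinsic characterizations are known for $C^1$ manifolds [8] and for some descriptions that are nonsmooth or infinite. Sets of positive reach are regular sublevel sets of semiconvex functions [4], and epi-Lipschitzian subsmooth sets are epigraphs of maxima of compact families of $C^1$ functions [3, 20]. For amenable and subamenable sets, necessary geometric conditions appear in [13] and [17, Proposition 6.7]. We know of no earlier necessary and sufficient condition for finitely many inequalities, even under MFCQ and without parameters. Our aim is to provide one, assuming only that $G$ is closed.

Section 2 collects the tools. Section 3 settles the $C^1$ case in terms of tangent cones. It also shows that a Robinson stable description can be replaced by one satisfying MFCQ if and only if these cones have locally constant dimension.

Section 4 treats $C^r$ descriptions and, in particular, full subamenability. The difficulty is that a set does not determine the derivatives of its unknown constraints. We show that subregularity forces the existence of many uniformly sharp smooth ridges, whose Taylor polynomials are determined by the set and suffice to rebuild a description.

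Section 5 contains the applications, and Section 6 indicates what remains open.

## 2. Preliminaries from Variational Analysis and Combinatorics

As in [7, 19], $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ are the contingent, regular normal and limiting normal cones to a closed set $\Omega$. If $N_\Omega(x)=\widehat N_\Omega(x)$, then $T_\Omega(x)$ is the polar of $N_\Omega(x)$ and is the limit of $(\Omega-x)/t$ as $t\downarrow0$ [19, Corollaries 6.29 and 6.30]. For $z=(p,x)\in G$ we write
$$T(z):=T_{\Gamma(p)}(x),\qquad N(z):=N_{\Gamma(p)}(x).$$
The metric on $P\times\mathbb R^n$ is $D(z,z'):=\rho(p,p')+\|x-x'\|$. The symbol $\mathbb B$ denotes the closed unit ball, $\Pi$ the Euclidean projection, and $c$ a positive constant that may change from line to line.

The distance between two closed cones is
$$\theta(K,K'):=\max_{a\in\mathbb B}\big|\operatorname{dist}(a;K)-\operatorname{dist}(a;K')\big|.$$
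For convex $K$ with polar $K^*$, the function $\operatorname{dist}(\cdot;K)$ is the support function of $K^*\cap\mathbb B$. Hence on convex cones $\theta$ is the Hausdorff distance between the truncated polars, and the closed convex cones form a compact space.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lt)\le \l\,\omega(t)$ for every factor $\l\ge1$, and its composition with a metric is a metric. Every bounded function tending to zero at zero is majorized by a modulus.

Given a description $g$, put $A(z):=\{j\mid g_j(z)=0\}$. The first lemma is [7, Lemma 2.1] combined with the elementary reverse inclusion.

**Lemma 2.1 (bounded multipliers).** *In the setting of Definition 1.1, for all $z\in G\cap(V\times U)$ we have*
$$N(z)=\big\{\nabla_xg(z)^*\lambda\ \big|\ \lambda\ge0,\ \lambda_j=0\text{ for }j\notin A(z)\big\}.$$
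*Every $v\in N(z)$ is a regular normal and has such a representation with $\|\lambda\|\le\kappa\|v\|$. In particular, the graph of $z\mapsto N(z)$ is closed relative to $V\times U$.*

We shall verify (1.2) by a nearest-point argument like the one in [7, Theorem 3.3].

**Lemma 2.2 (acute angle test).** *Suppose that $\operatorname{dist}(\bar x;\Gamma(p))\to0$ as $p\to\bar p$. Let $g_1,\dots,g_l$ be partially $C^1$ and nonpositive on $G$ near $\bar z$, and let $\gamma>0$. Assume that for each $z\in G$ near $\bar z$ and each unit vector $v\in N(z)$, some $j$ satisfies*
$$g_j(z)=0,\qquad\langle\nabla_xg_j(z),v\rangle\ge\gamma.$$
*Then for every $\gamma'\in(0,\gamma)$ we have $\max\{0,g_1(p,x),\dots,g_l(p,x)\}\ge\gamma'\operatorname{dist}(x;\Gamma(p))$ near $\bar z$.*

*Proof.* Let $x\notin\Gamma(p)$, and let $\xi$ be a nearest point of $\Gamma(p)$. Then $\xi\to\bar x$ as $(p,x)\to\bar z$. Choose $j$ for the unit normal $(x-\xi)/\|x-\xi\|$ at $(p,\xi)$. The mean value theorem gives $g_j(p,x)\ge(\gamma-o(1))\|x-\xi\|$. ∎

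The next lemma is Mirsky's chain argument [16]. The use of partial orders to find Lipschitz graphs is familiar from Alberti, Csörnyei and Preiss [1].

**Lemma 2.3 (splitting into Lipschitz pieces).** *Let $\varrho$ be a pseudometric on a set $Z$, and let $s\colon Z\to\mathbb R^\nu$. Suppose that among any $k+1$ points there are two with $\|s(z)-s(z')\|\le\varrho(z,z')$. Then $Z$ is a union of at most $k^\nu$ sets on each of which $\|s(z)-s(z')\|\le\sqrt\nu\,\varrho(z,z')$.*

*Proof.* Write $z\prec_iz'$ if $s_i(z')-s_i(z)>\varrho(z,z')$. This is a strict partial order whose chains have at most $k$ elements. Let $k_i(z)$ be the largest size of a chain ending at $z$. Points with the same value of $k_i$ are incomparable. The level sets of $(k_1,\dots,k_\nu)$ are therefore the required pieces. ∎

We also need Whitney's partition of unity [21] with a parameter. Since only derivatives in $x$ are estimated, no assumption on the dimension of $P$ is necessary.

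**Lemma 2.4 (parametric Whitney partition).** *Let $V_0$ be a compact metric space, let $F\subset V_0\times\mathbb R^n$ be nonempty and closed, and let $d$ be the distance to $F$. The complement of $F$ carries a locally finite partition of unity $\{\psi_\mu\}$ with jointly continuous $x$-derivatives of all orders such that*
$$\sum_\mu\|\nabla_x^i\psi_\mu\|\le c_i\,d^{-i}\qquad(i\ge0).$$
*Moreover, there are $\zeta_\mu\in F$ and $t_\mu>0$ with $D(z,\zeta_\mu)\le t_\mu\le5d(z)$ on the support of $\psi_\mu$.*

*Proof.* For $j\in\mathbb Z$, take a finite continuous partition of unity on $V_0$ and the $2^{-j}$-dilate of a fixed smooth periodic partition on $\mathbb R^n$, both with supports of diameter at most $2^{-j-1}$. Their products sum to one, and the norms of the $i$th $x$-derivatives of the products sum to at most $c_i2^{ij}$.

Retain the products whose supports meet $\{2^{1-j}\le d<2^{2-j}\}$. Each such support satisfies $2^{-j}\le d\le5\cdot2^{-j}$ and lies within $t_\mu:=5\cdot2^{-j}$ of a single point of $F$. At any point outside $F$, at most three values of $j$ contribute, and the retained products sum to at least one. Divide them by their sum. ∎

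## 3. First-Order Characterization of Robinson Stable Descriptions

We begin with three conditions that involve only $\Gamma$.

**Definition 3.1 (first-order geometric conditions).** Fix an open neighborhood $V\times U$ of $\bar z$, a modulus $\omega$, and $k\in\mathbb N$. The graph points below range over $G\cap(V\times U)$.

**(A)** $\operatorname{dist}(x;\Gamma(p'))\le\omega(\rho(p,p'))$ for all graph points $(p,x)$ and all $p'\in V$.

**(B)** $\langle v,x'-x\rangle\le\omega(\|x'-x\|)\|x'-x\|$ for all graph points $(p,x),(p,x')$ and all $v\in N(p,x)\cap\mathbb B$.

**(C)** Among any $k+1$ graph points there are two, $z$ and $z'$, with $\theta(T(z),T(z'))\le\omega(D(z,z'))$.

By compactness, (A) holds for some $V\times U$ and $\omega$ exactly when $\Gamma$ is inner semicontinuous at all graph points near $\bar z$. In the language of [7], all these solutions are parametrically stable. Condition (B) is the subsmoothness of [3], required uniformly in $p$. It implies that all normals are regular, so $T(z)$ and $N(z)$ are mutually polar. Condition (C) is responsible for the finiteness of the description.

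The following one-sided extension lemma is proved by Whitney's method. Without parameters it is related to insertion theorems of Ilmanen type [11].

**Lemma 3.2 (normal fields as gradients of constraints).** *Assume (A) and (B). Let $V_0\times U_0\subset V\times U$ be a compact neighborhood of $\bar z$, and put $G_0:=G\cap(V_0\times U_0)$. Let $\emptyset\ne F\subset G_0$, and let $v\colon F\to\mathbb B$ be uniformly continuous with $v(z)\in N(z)$. Then there is a function $q$, partially $C^1$ on $V_0\times\mathbb R^n$, such that*
$$q\le0\ \text{ on }G_0,\qquad q=0\ \text{ and }\ \nabla_xq=v\ \text{ on }F.$$
*If $P$ is a singleton, $\omega$ is linear and $v$ is Lipschitz, then $q$ can be chosen in $C^{1,1}$.*

*Proof.* For $\zeta=(p',\xi)\in F$ and $z=(p,x)$, put $\ell_\zeta(z):=\langle v(\zeta),x-\xi\rangle$. If $z\in G_0$, then (A) provides a point of $\Gamma(p')$ within $s:=\omega(\rho(p,p'))$ of $x$. For small $s$ this point lies in $U$, and (B) yields
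$$\ell_\zeta(z)\le s+(\|x-\xi\|+s)\,\omega(\|x-\xi\|+s).$$

For the rest of the proof, replace $\rho$ by the uniformly equivalent metric $\sqrt{\omega\circ\rho}$. Then $s\le D(\zeta,z)^2$, so the right-hand side is $o(D(\zeta,z))$ uniformly. Also, $\ell_\zeta(z)\le D(\zeta,z)$ always. Hence there is a modulus $\sigma$ such that, with $\varphi(t):=t\sigma(t)$,
$$\|v(\zeta)-v(\zeta')\|\le\sigma(D(\zeta,\zeta')),\qquad\ell_\zeta(z)\le\varphi(D(\zeta,z))\tag{3.1}$$
for $\zeta,\zeta'\in F$ and $z\in G_0$. Only (3.1) is used below, so we may extend $v$ by continuity and assume that $F$ is closed. In the Lipschitz case $\sigma$ can be taken linear.

If $\zeta$ and $\zeta'=(p'',\xi')$ belong to $F$ and lie within distance $t$ of an arbitrary point $z=(p,x)$, then
$$\ell_\zeta(z)-\ell_{\zeta'}(z)=\ell_\zeta(\zeta')+\langle v(\zeta)-v(\zeta'),x-\xi'\rangle\le6\varphi(t).\tag{3.2}$$
By symmetry, the same bound holds for the absolute value.

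Using Lemma 2.4, define
$$q:=\sum_\mu\psi_\mu\big(\ell_{\zeta_\mu}-\varphi(t_\mu)\big)\ \text{ outside }F,\qquad q:=0\ \text{ on }F.$$
By (3.1), every summand is nonpositive on $G_0$.

For $\zeta\in F$ we have $q-\ell_\zeta=\sum_\mu\psi_\mu e_\mu$ outside $F$, where $e_\mu:=\ell_{\zeta_\mu}-\varphi(t_\mu)-\ell_\zeta$ is affine in $x$. On the support of $\psi_\mu$, (3.1) and (3.2) give
$$|e_\mu(z)|\le c\varphi(D(\zeta,z)),\qquad\|\nabla_xe_\mu\|\le c\sigma(D(\zeta,z)).$$
Thus $|q(z)-\ell_\zeta(z)|\le c\varphi(D(\zeta,z))$, which also holds for $z\in F$ by (3.2). So $q$ is continuous at $\zeta$ and $\nabla_xq(\zeta)=v(\zeta)$.

Now let $z\notin F$ and choose $\zeta$ nearest to $z$. Differentiating the sum, we obtain
$$\|\nabla_xq(z)-v(\zeta)\|\le c\sigma(d(z)),\qquad\|\nabla_x^2q(z)\|\le c\sigma(d(z))/d(z).$$
The first bound and (3.1) imply $\|\nabla_xq(z)-v(\zeta')\|\le c\sigma(D(\zeta',z))$ for all $z$ and all $\zeta'\in F$. Hence $\nabla_xq$ is continuous. If $\sigma$ is linear, the last inequality gives a Lipschitz estimate between the endpoints of any segment meeting $F$, and the Hessian bound gives one for all other segments. ∎

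Suitable normal fields come from an averaging device modeled on the Steiner point.

**Lemma 3.3 (Lipschitz nets of normals).** *Given $\varepsilon>0$, there are finitely many $\theta$-Lipschitz mappings $s_i$ on the space of closed convex cones such that $s_i(K)\in K^*\cap\mathbb B$ and every unit vector of $K^*$ is within $\varepsilon$ of some $s_i(K)$.*

*Proof.* Choose finitely many balls $B_i\subset\mathbb B$ of positive radius so that, for each unit vector $v$, one of them lies in $v+\varepsilon\mathbb B$. Let $s_i(K)$ be the mean of $\Pi_{K^*}$ over $B_i$. Convexity and nonexpansiveness give the inclusion and the approximation property. Since $\Pi_{K^*}=\nabla\frac12\operatorname{dist}^2(\cdot;K)$, the divergence theorem expresses $s_i(K)$ as a boundary integral of $\operatorname{dist}^2(\cdot;K)$ against the outer normal. This integral is $\theta$-Lipschitz. ∎

We can now prove the main result of this section.

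**Theorem 3.4 (existence of Robinson stable descriptions).** *The following are equivalent.*

**(i)** *$\Gamma$ has a Robinson stable description at $\bar z$.*

**(ii)** *Conditions (A), (B) and (C) hold for some $V\times U$, $\omega$ and $k$.*

**(iii)** *For each $\varepsilon\in(0,1)$ there are finitely many partially $C^1$ functions $g_j$ such that, near $\bar z$,*
$$(1-\varepsilon)\operatorname{dist}(x;\Gamma(p))\le\max\{0,g_1(p,x),\dots,g_l(p,x)\}\le\operatorname{dist}(x;\Gamma(p)).$$

*Proof.* Clearly (iii) implies (i).

Assume (i). After shrinking the neighborhoods, $U$ is a ball and $g$, $\nabla_xg$ have a common modulus of continuity $\sigma$ on $V\times U$. We verify (ii) with $\omega:=\kappa\sigma$ and $k:=2^l$. Condition (A) follows from
$$\operatorname{dist}(x;\Gamma(p'))\le\kappa\|g(p',x)-g(p,x)\|.$$
Let $v\in N(z)\cap\mathbb B$, and take its multiplier $\lambda$ from Lemma 2.1. For $x'\in\Gamma(p)\cap U$,
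$$\langle v,x'-x\rangle\le\langle\lambda,g(p,x')-g(p,x)\rangle+\kappa\sigma(\|x'-x\|)\|x'-x\|.$$
The first term on the right is nonpositive, which proves (B).

If $A(z')=A(z)$, then $v':=\nabla_xg(z')^*\lambda$ belongs to $N(z')$ and $\|v-v'\|\le\omega(D(z,z'))$. Projecting $v'$ onto $\mathbb B$ preserves both properties. By symmetry,
$$\theta(T(z),T(z'))\le\omega(D(z,z'))\quad\text{whenever }A(z)=A(z').\tag{3.3}$$
There are at most $2^l$ active sets, so (C) holds.

Assume (ii), fix $\varepsilon\in(0,1/2)$, and take $G_0$ and $s_i$ from Lemmas 3.2 and 3.3. By (C), Lemma 2.3 applies to each field $z\mapsto s_i(T(z))$ with the metric $c\,\omega\circ D$. Thus $G_0$ splits into finitely many sets on which this field is uniformly continuous. Discard the pieces whose closures miss $\bar z$, and apply Lemma 3.2 to the others.

We obtain functions $g_1,\dots,g_l$ that are nonpositive on $G_0$ and satisfy $\|\nabla_xg_j(\bar z)\|\le1$. They fulfill the assumptions of Lemma 2.2 with $\gamma=1-\varepsilon$. Consequently, near $\bar z$,
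$$(1-2\varepsilon)\operatorname{dist}(x;\Gamma(p))\le\max\{0,g_1(p,x),\dots,g_l(p,x)\}\le(1+\varepsilon)\operatorname{dist}(x;\Gamma(p)).$$
The upper bound follows by comparing $g_j(p,x)$ with the value of $g_j(p,\cdot)$ at a nearest point of $\Gamma(p)$. Dividing by $1+\varepsilon$ gives (iii), since $\varepsilon$ is arbitrary. ∎

Polyhedrality of the tangent cones is not assumed in (ii). It follows from the theorem.

**Corollary 3.5 (descriptions with Lipschitz gradients).** *A closed set has a subregular $C^{1,1}$ description at $\bar x$ if and only if (B) and (C) hold near $\bar x$ with a linear modulus. In this case (B) is prox-regularity.*

*Proof.* In the proof of (i)⇒(ii), $\sigma$ can be taken linear. In the converse proof the normal fields are Lipschitz on each piece, so the last assertion of Lemma 3.2 applies. ∎

For a system $h(p,x)=0$, $g(p,x)\le0$, Robinson's constraint qualification is MFCQ with respect to $x$. It requires that $\nabla_xh(\bar z)$ be surjective and that some $u$ in its kernel satisfy $\langle\nabla_xg_j(\bar z),u\rangle<0$ for all active $j$. The next result shows exactly which solution maps are beyond its reach.

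**Theorem 3.6 (recovery of Robinson's constraint qualification).** *The mapping $\Gamma$ is described near $\bar z$ by partially $C^1$ equalities and inequalities satisfying MFCQ at $\bar z$ if and only if it has a Robinson stable description at $\bar z$ and $\dim T(z)$ is constant for $z\in G$ near $\bar z$.*

*Proof.* MFCQ implies Robinson stability [7, Corollary 3.7]. It persists at nearby graph points, where it yields $\operatorname{span}T(z)=\ker\nabla_xh(z)$. This proves necessity.

Conversely, let $g$ be a Robinson stable description. The spaces $L(z):=T(z)^\perp=N(z)\cap(-N(z))$ have constant dimension and, by Lemma 2.1, a closed graph. So they depend continuously on $z$. Project an orthonormal basis of $L(\bar z)$ onto $L(z)$ and apply Lemma 3.2, with $F=G_0$ small, to each resulting field. We obtain a partially $C^1$ mapping $h$ such that
$$h=0\text{ on }G\text{ near }\bar z,\qquad\text{the rows of }\nabla_xh(\bar z)\text{ form a basis of }L(\bar z).\tag{3.4}$$
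If $L(\bar z)=\{0\}$, there are no equalities.

Let $h$ be any partially $C^1$ mapping satisfying (3.4), and put
$$J:=\{j\in A(\bar z)\mid\nabla_xg_j(\bar z)\notin L(\bar z)\}.$$
The system $h=0$, $g_J\le0$ satisfies MFCQ with any $u\in\operatorname{ri}T(\bar z)$, and it holds on $G$ near $\bar z$.

To see that it has no other nearby solutions, let $h(p,x)=0$ and $x\notin\Gamma(p)$, and let $\xi$ be a nearest point of $\Gamma(p)$. Since also $h(p,\xi)=0$, we have $\Pi_{L(\bar z)}(x-\xi)=o(\|x-\xi\|)$ as $(p,x)\to\bar z$. Hence
$$g_j(p,x)\le g_j(p,x)-g_j(p,\xi)=o(\|x-\xi\|)\quad\text{for }j\in A(\bar z)\setminus J.$$
The constraints inactive at $\bar z$ remain negative. Thus (1.2) forces $g_j(p,x)>0$ for some $j\in J$. ∎

## 4. Second-Order Characterization of Full Subamenability

Let $\Omega\subset\mathbb R^n$ be closed, let $\bar x\in\Omega$, and write $T(x)$, $N(x)$ for its tangent and normal cones. Full subamenability concerns $C^2$ descriptions. The argument is the same for any finite order of smoothness, so we fix an integer $r\ge2$.

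**Definition 4.1 (ridges).** Let $\delta\in(0,1)$. A *$\delta$-ridge* of $\Omega$ at $x$ consists of a nonempty set $I\subset\{1,\dots,n\}$, a unit vector $a\in\mathbb R^I$, and a $C^r$ mapping
$$h(y)=y_I-f(y_{I^c})\quad\text{with}\quad h(x)=0,\quad\|\nabla h(x)\|<1/\delta,$$
such that for all $y$ near $x$,
$$h(y)=0\ \Longrightarrow\ y\in\Omega\ \Longrightarrow\ \langle a,h(y)\rangle+\delta\|h(y)\|\le0.$$
Its *normal* is $\nabla h(x)^*a$. We denote by $h_x$ the Taylor polynomial of $h$ of order $r$ at $x$.

Thus $\Omega$ lies locally in a wedge and contains the edge of that wedge. Smooth boundary pieces ($|I|=1$) and sharp vertices ($|I|=n$) are included. The point $f(y_{I^c})$ is the unique maximizer of $\langle a,\cdot\rangle$ on the local slice of $\Omega$ with $y_{I^c}$ fixed. So the germ of $h$ is determined by $\Omega$, $x$, $I$ and $a$. Ridges are a quantitative relative of the identifiable manifolds studied in [6, 12, 22].

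A *jet* is a pair $(x,Q)$, where $Q$ is a vector-valued polynomial of degree at most $r$. Two jets $(x,Q)$ and $(x',Q')$ are *$\omega$-compatible* if, with $t=\|x-x'\|$,
$$\|\nabla^i(Q-Q')\|\le\omega(t)\,t^{r-i}\quad\text{at both }x\text{ and }x',\qquad i=0,\dots,r.\tag{4.1}$$

For $\delta\in(0,1)$, an open ball $U$ centered at $\bar x$, a modulus $\omega$ and $k\in\mathbb N$, consider the following conditions.

**(R1)** For every $x\in\Omega\cap U$ and every unit $v\in N(x)$, there are $\delta$-ridges at points arbitrarily close to $x$ whose normals make an angle of at most $\pi/6$ with $v$.

**(R2)** Every $\delta$-ridge at a point $x\in U$ satisfies
$$\langle a,h_x(y)\rangle+\tfrac\delta2\|h_x(y)\|\le\omega(\|y-x\|)\|y-x\|^r\quad\text{for all }y\in\Omega\cap U.$$

**(R3)** Among any $k+1$ $\delta$-ridges at points of $U$, two have the same set $I$ and $\omega$-compatible jets $(x,h_x)$.

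We use two classical theorems.

*Whitney's extension theorem* [21]. Pairwise $\omega$-compatible jets over a bounded set are the Taylor polynomials of a single $C^r$ mapping on $\mathbb R^n$. The set need not be closed, because the jets extend to its closure by (4.1).

*Assouad's embedding theorem* [2], [9, Chapters 12 and 14]. Let $\Delta\ge0$ be a symmetric function on $Z\times Z$ that vanishes exactly on the diagonal. Suppose that every $\Delta$-ball of radius $t$ has diameter at most $ct$ and is covered by a fixed number of sets of diameter at most $t/2$. Then there are $\tau\in(0,1)$, $\nu\in\mathbb N$ and $\Phi\colon Z\to\mathbb R^\nu$ such that $\|\Phi(\alpha)-\Phi(\alpha')\|$ is bounded above and below by positive multiples of $\Delta(\alpha,\alpha')^\tau$.

**Lemma 4.2 (splitting into Whitney fields).** *Suppose that among any $k+1$ members of a family of jets, two are $\omega$-compatible. Then the family splits into finitely many classes of pairwise $c\omega$-compatible jets.*

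*Proof.* Apply Lemma 2.3 to $\nabla^rQ$ with the pseudometric $c\,\omega(\|x-x'\|)$. It then suffices to treat a class on which
$$\|\nabla^r(Q-Q')\|\le c\,\omega(\|x-x'\|).\tag{4.2}$$
For $\alpha=(x,Q)$ and $\alpha'=(x',Q')$ in this class, let $\Delta(\alpha,\alpha')$ be the least $t\ge\|x-x'\|$ for which the inequalities in (4.1) hold for all $i<r$. By (4.2), $\Delta$ vanishes only on the diagonal.

Fix $\alpha$ and $t>0$. To each $\alpha'$ with $\Delta(\alpha,\alpha')\le t$, assign the pair
$$\Big(\frac{x'-x}{t},\ \ u\mapsto\frac{(Q'-Q)(x+tu)}{\omega(t)t^r}\Big).$$
These pairs lie in a bounded subset of a finite-dimensional space, independent of $\alpha$ and $t$. If the pairs of $\alpha'$ and $\alpha''$ are at distance $\eta$, then $\|x'-x''\|\le\eta t$ and
$$\|\nabla^i(Q'-Q'')\|\le c\eta\,\omega(t)t^{r-i}\quad\text{at }x'\text{ and }x''.$$
For $i<r$ and $s\ge1$, replacing $t$ by $st$ multiplies $\omega(t)t^{r-i}$ by a factor between $s$ and $s^{r+1}$. Hence $\Delta(\alpha',\alpha'')\le ct$ always, and $\Delta(\alpha',\alpha'')\le t/2$ when $\eta$ is below a fixed positive threshold. This verifies the hypotheses of Assouad's theorem.

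Take $\Phi$ and $\tau$ from that theorem. Compatible jets have $\Delta=\|x-x'\|$, so Lemma 2.3 applies to $\Phi$ with the pseudometric $c\|x-x'\|^\tau$. On each resulting piece $\Delta\le c\|x-x'\|$. Together with (4.2), this is the assertion. ∎

The next lemma is the geometric core of the section. No rank condition is imposed on the constraints, and yet the sharpness $\delta$ is uniform.

**Lemma 4.3 (abundance of ridges).** *If $\Omega$ has a subregular $C^r$ description $g$ at $\bar x$ with $l$ inequalities, then (R1) holds near $\bar x$ for every $\delta\le1/(16ln)$.*

*Proof.* We work in a ball where Lemma 2.1 and (B) apply. Fix a point $x$ of $\Omega$ in this ball, a unit vector $v\in N(x)$, and a small open neighborhood $W$ of $x$. Put $\beta:=1/(2l)$. Consider the pairs $(y,w)$ with
$$y\in\Omega\cap W,\qquad w\in N(y),\qquad\|w-v\|\le\beta\,(l-|A(y)|).$$
The pair $(x,v)$ is one of them. Choose such a pair $(y_0,w_0)$ with $|A(y_0)|$ minimal, and note that $\|w_0-v\|\le1/2$. Set
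$$A:=A(y_0),\qquad M:=\{y\in\Omega\mid g_A(y)=0\},\qquad B:=w_0+\beta\operatorname{int}\mathbb B.$$
All points below are taken near $y_0$, so that $A(y)\subset A$. Minimality gives
$$y\in\Omega,\quad N(y)\cap B\ne\emptyset\quad\Longrightarrow\quad y\in M.\tag{4.3}$$

*Step 1: the normal cones along $M$.* Let $y\in M$ and $E(y):=\operatorname{span}N(y)=\operatorname{range}\nabla g_A(y)^*$. Applying $\nabla g(y)^*$ to a multiplier of $w_0$ gives normals at $y$ that tend to $w_0$ as $y\to y_0$. In particular, $N(y)\cap B\ne\emptyset$.

Take any $w\in N(y)\cap B$ and $u\in T(y)\cap w^\perp$. Let $y_t$ be a point of $\Omega$ nearest to $y+t(u+w)$. Since $(\Omega-y)/t\to T(y)$ and $\Pi_{T(y)}(u+w)=u$, we have $(y_t-y)/t\to u$ as $t\downarrow0$. The normals $u+w-(y_t-y)/t\in N(y_t)$ therefore tend to $w$. By (4.3), $y_t\in M$ for small $t$, so $u\in T_M(y)$.

The inclusions $T_M(y)\subset E(y)^\perp\subset T(y)\cap w^\perp$ are immediate. Thus
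$$T(y)\cap w^\perp=T_M(y)=E(y)^\perp.\tag{4.4}$$
So every hyperplane supporting $N(y)$ at $w$ contains $N(y)$, which means that $w\in\operatorname{ri}N(y)$. The nonempty set $N(y)\cap B$ is then both open and closed in the convex set $E(y)\cap B$. Consequently,
$$E(y)\cap B\subset N(y).\tag{4.5}$$

*Step 2: $M$ is a manifold.* Let $E$ be a limit of spaces $E(y)$ as $y\to y_0$ in $M$. It contains $w_0$. By (4.5) and the closedness of the graph of $N$, we have $E\cap B\subset N(y_0)$, and so $E\subset E(y_0)$. As rank is lower semicontinuous, $\dim E(y)$ is constant on $M$ near $y_0$.

Choose $A'\subset A$ whose gradients at $y_0$ form a basis of $E(y_0)$. Near $y_0$ the set $\widetilde M:=\{g_{A'}=0\}$ is a $C^r$ manifold containing $M$, and (4.4) gives $T_M(y)=T_{\widetilde M}(y)$ for $y\in M$. In a chart of $\widetilde M$, the set $M$ is locally closed and all its contingent cones are the whole space. A nearby point outside $M$ would produce a nonzero regular normal at its nearest point in $M$, which is impossible. Hence $M=\widetilde M$ near $y_0$.

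*Step 3: $M$ is a ridge.* Choose the columns $I$ of a maximal minor of $\nabla g_{A'}(y_0)$ with largest absolute value. Then $M$ is locally the zero set of a $C^r$ mapping $h(y)=y_I-f(y_{I^c})$, and Cramer's rule gives $\|\nabla h(y_0)\|\le n$. Write $w_0=\nabla h(y_0)^*b_0$, so that $0<\|b_0\|\le\|w_0\|\le2$. By (4.5), $\nabla h(y)^*b\in N(y)$ whenever $y\in M$ is near $y_0$ and $\|b-b_0\|\le\beta/(2n)$.

Given $y'\in\Omega$ near $y_0$, let $y\in M$ have the same $I^c$-coordinates. Then $\|y'-y\|=\|h(y')\|$, and (B) gives, uniformly in these $b$,
$$\langle b,h(y')\rangle=\langle\nabla h(y)^*b,y'-y\rangle\le o(\|h(y')\|).$$
Maximizing over $b$, we get $\langle b_0,h(y')\rangle+\frac{\beta}{4n}\|h(y')\|\le0$ near $y_0$. With $a:=b_0/\|b_0\|$ this is a $\delta$-ridge at $y_0\in W$ for every $\delta\le\beta/(8n)$. Its normal is a positive multiple of $w_0$, which makes an angle of at most $\pi/6$ with $v$. ∎

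**Lemma 4.4 (finitely many manifolds carry all ridges).** *If $\Omega$ has a subregular $C^r$ description $g$ at $\bar x$, then for each $\delta\in(0,1)$ there are $U$, $\omega$ and $k$ for which (R2) and (R3) hold.*

*Proof.* We shrink $U$ several times, in a way that depends only on $g$, $\kappa$ and $\delta$. Take a $\delta$-ridge $(I,a,h)$ at $x\in U$, and let $M$ be the local zero set of $h$.

The active set is locally constant on $M$ at a dense set of points: in any relatively open subset, take a point minimizing $|A(\cdot)|$. Let $y\in U$ be such a point, so close to $x$ that $(I,a,h)$ is also a $\delta$-ridge at $y$. Put $A:=A(y)\subset A(\bar x)$.

If $\|b-a\|\le\delta$, then $\langle b,h\rangle\le0$ on $\Omega$ near $y$, so $\nabla h(y)^*b\in N(y)$. By Lemma 2.1,
$$\nabla h(y)^*b=\nabla g_A(y)^*\lambda\quad\text{for some }\lambda\ge0\text{ with }\|\lambda\|\le2\kappa/\delta.\tag{4.6}$$
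Subtracting these identities for $b=a+\delta e_i$ and $b=a$, we find a matrix $\Lambda$ whose rows have norm at most $4\kappa/\delta^2$ and for which $\nabla h(y)=\Lambda\nabla g_A(y)$. In the columns indexed by $I$ this reads $\Lambda\nabla_Ig_A(y)=\mathrm{Id}$.

The Cauchy–Binet formula now provides $A'\subset A$ with $|A'|=|I|$ such that $|\det\nabla_Ig_{A'}(y)|$ is at least a positive constant independent of the ridge. If $U$ is small, it follows that $\det\nabla_Ig_{A'}(\bar x)\ne0$.

There are finitely many pairs $(I,A')$ with $A'\subset A(\bar x)$ and this last property. For each of them, the implicit function theorem gives a $C^r$ mapping $\tilde h(y')=y'_I-\tilde f(y'_{I^c})$ with the same zeros as $g_{A'}$ near $\bar x$. Shrink $U$ so that all these representations are valid on a neighborhood of $\operatorname{cl}U$. Since $g_{A'}$ vanishes on $M$ near $y$, we have $h=\tilde h$ near $y$.

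Let $R(y')$ be the zero of $\tilde h$ with the same $I^c$-coordinates as $y'$. The mapping $g_A\circ R$ vanishes near $y$ and belongs to a fixed finite family of $C^r$ mappings. Taylor's formula therefore gives one modulus $\sigma$ with
$$\|g_A(R(y'))\|\le\sigma(t)t^r,\qquad t:=\|y'-y\|,\quad y'\in U.$$
Let $y'\in\Omega\cap U$, and take $b$, $\lambda$ as in (4.6). If $U$ is small enough, continuity of $\nabla g$ and the bound on $\lambda$ yield
$$0\ge\langle\lambda,g_A(y')\rangle\ge\langle\lambda,g_A(R(y'))\rangle+\langle b,\tilde h(y')\rangle-\tfrac\delta2\|\tilde h(y')\|.$$
Maximizing over $b$, we arrive at
$$\langle a,\tilde h(y')\rangle+\tfrac\delta2\|\tilde h(y')\|\le(2\kappa/\delta)\,\sigma(t)t^r.\tag{4.7}$$

Finally, let $y\to x$ along a sequence for which $\tilde h$ stays the same. Then $h_x$ is the Taylor polynomial of $\tilde h$ at $x$, and (4.7) holds with $t=\|y'-x\|$. Replacing $\tilde h$ by $h_x$ and enlarging the modulus gives (R2). Jets of the same mapping $\tilde h$ are compatible by Taylor's formula, so (R3) holds with any $k$ at least as large as the number of these mappings. ∎

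We arrive at the main result of the section.

**Theorem 4.5 (intrinsic characterization of full subamenability).** *A closed set $\Omega$ has a subregular $C^r$ description at $\bar x$ if and only if (R1)–(R3) hold for some $\delta$, $U$, $\omega$ and $k$. In that case $\delta$ can be any sufficiently small positive number. For $r=2$, these conditions characterize full subamenability at $\bar x$.*

*Proof.* Lemmas 4.3 and 4.4 give necessity, for all small $\delta$.

For sufficiency, split the $\delta$-ridges at points of $U$ into finitely many classes with three properties:

- all ridges of a class have the same $I$;
- their vectors $a$ lie within $\delta/2$ of one vector $a_0$;
- their jets are pairwise $c\omega$-compatible.

This is possible by (R3) and Lemma 4.2.

Fix a class, let $F$ be the set of its base points, and put $d:=\operatorname{dist}(\cdot;F)$. Whitney's theorem gives $q\in C^r(\mathbb R^n)$ whose Taylor polynomial at each $x\in F$ is $\langle a_0,h_x\rangle$. By (R2),
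$$\langle a_0,h_x(y)\rangle\le\omega(\|y-x\|)\|y-x\|^r\quad\text{for }x\in F,\ y\in\Omega\cap U.$$
Applying Taylor's formula to $q$ and taking the infimum over $x\in F$, we find a modulus $\sigma$ with $q\le\sigma(d)d^r$ on $\Omega\cap U$.

Use Lemma 2.4 for $\operatorname{cl}F$ to define $\chi:=\sum_\mu\psi_\mu\,\sigma(t_\mu)t_\mu^r$ outside $\operatorname{cl}F$. Then
$$\chi\ge\sigma(d)d^r,\qquad\|\nabla^i\chi\|\le c\,\sigma(d)d^{r-i}\quad(0\le i\le r).$$
Hence $\chi$, extended by zero, is of class $C^r$, and its derivatives up to order $r$ vanish on $\operatorname{cl}F$. The function $q-\chi$ is nonpositive on $\Omega\cap U$. At the base point $x$ of each ridge of the class it vanishes and has gradient $\nabla h(x)^*a_0$.

Let $g_1,\dots,g_l$ be the functions obtained from all the classes, or the zero function if there are no ridges. The normal of a ridge has norm at least one, and it differs from $\nabla h(x)^*a_0$ by at most $1/2$. Given $x\in\Omega\cap U$ and a unit $v\in N(x)$, take ridges from (R1) whose base points tend to $x$. After passing to a subsequence they belong to one class. In the limit, the corresponding function satisfies
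$$g_j(x)=0,\qquad\langle\nabla g_j(x),v\rangle\ge\tfrac{\sqrt3}2-\tfrac12>0.$$
Lemma 2.2 completes the proof. ∎

Full amenability [19, Definition 10.23] amounts to a local description by $C^2$ equalities and inequalities under MFCQ. We can now say exactly what full subamenability adds to it.

**Corollary 4.6 (subamenability versus amenability).** *A closed set $\Omega$ has a $C^r$ description satisfying MFCQ at $\bar x$ if and only if it has a subregular $C^r$ description at $\bar x$ and $\dim T(x)$ is constant on $\Omega$ near $\bar x$. In particular, a fully subamenable set is fully amenable exactly where this dimension is locally constant.*

*Proof.* Necessity follows as in Theorem 3.6. For sufficiency, the second part of that proof shows that we only need a $C^r$ mapping satisfying (3.4). Put $e:=n-\dim T(\bar x)$. If $e=0$, nothing is needed. If $e=n$, then $\bar x$ is isolated and $h(y)=y-\bar x$ works.

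Otherwise, Theorem 3.6 represents $\Omega$ locally as the graph $y_I=f(y_{I^c})$ of a $C^1$ mapping, with $|I|=e$, over a set $\Omega'\subset\mathbb R^{n-e}$. This set is given by $C^1$ inequalities under MFCQ. Hence, for $\xi\in\Omega'$ near $\bar x_{I^c}$ and small $t>0$,
$$\Omega'\cap(\xi+t\mathbb B)\ \text{ contains a ball of radius }ct.\tag{4.8}$$

Over $\operatorname{int}\Omega'$ the normal cones are subspaces of dimension $e$. At any ridge, the normal cone spans the normal space of the edge. So the edge of a ridge over $\operatorname{int}\Omega'$ has codimension $e$ and coincides locally with $\Omega$. By Lemma 4.3 and (4.8), the set $S$ of points over $\operatorname{int}\Omega'$ around which $f$ is $C^r$ is dense in $\Omega$ near $\bar x$.

Fix $\delta$ small. At each $x\in S$ near $\bar x$, the mapping $h(y)=y_I-f(y_{I^c})$ defines a $\delta$-ridge with every unit vector $a$. Adding the inequalities (R2) for $a$ and $-a$ gives
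$$\|h_x(y)\|\le c\,\omega(\|y-x\|)\|y-x\|^r\quad\text{for }y\in\Omega\cap U.$$
Let $x,x'\in S$ be near $\bar x$, and put $t:=\|x-x'\|$. The polynomial $h_x-h_{x'}$ depends only on $y_{I^c}$. It is bounded by $c\,\omega(t)t^r$ on the ball provided by (4.8) for $\xi=x_{I^c}$. Rescaling and the equivalence of norms on polynomials show that the two jets are $c\omega$-compatible.

Whitney's theorem now gives a $C^r$ mapping $\tilde h$ with these jets. By density, $\tilde h=0$ on $\Omega$ near $\bar x$ and $\nabla_I\tilde h(\bar x)=\mathrm{Id}$. Thus $\tilde h$ satisfies (3.4). ∎

Applied to graphs, Theorem 4.5 also answers the parametric question for jointly smooth data.

**Corollary 4.7 (jointly smooth descriptions).** *Let $P=\mathbb R^m$. Then $\Gamma$ has a Robinson stable description of class $C^r$ in $(p,x)$ if and only if $\Gamma$ is Lipschitz-like around $\bar z$ and $G$ satisfies (R1)–(R3) at $\bar z$.*

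*Proof.* Such a description makes $\Gamma$ Lipschitz-like [7, Theorem 5.1]. If $\Gamma$ is Lipschitz-like with constant $\ell$, then near $\bar z$
$$\operatorname{dist}((p,x);G)\le\operatorname{dist}(x;\Gamma(p))\le(1+\ell)\operatorname{dist}((p,x);G).$$
Hence jointly $C^r$ Robinson stable descriptions of $\Gamma$ are the same as subregular $C^r$ descriptions of $G$. ∎

**Example 4.8 (an infinite polygon).** Let $f$ interpolate $s^2$ linearly between consecutive nodes $\pm2^{-j}$, with $f(0)=0$, and let $\Omega:=\operatorname{epi}f$ near the origin. This set is convex, so (B) holds with any modulus.

The tangent cone at the boundary point with abscissa $s$ is within $c|s|$ of the upper half-plane. Among four boundary points, either two satisfy $|s-s'|\ge\frac12\max\{|s|,|s'|\}$, or two have the same tangent cone. All interior points share one tangent cone. So (C) holds with a linear modulus, and Corollary 3.5 gives a subregular description by finitely many $C^{1,1}$ inequalities.

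At the midpoints of the edges there are ridges with affine $h$. Their slopes differ by twice the difference of their abscissas. For $r=2$ and any modulus, those sufficiently close to the origin are therefore pairwise incompatible. Thus (R3) fails for all small $\delta$, and $\Omega$ is not fully subamenable at the origin.

## 5. Applications to Semialgebraic Mappings and Elimination of Variables

For semialgebraic mappings, condition (C) reduces to counting limits. By a *limiting tangent cone* at $z$ we mean a $\theta$-limit of cones $T(z_j)$ with $z_j\to z$ in $G$.

**Theorem 5.1 (semialgebraic mappings).** *Let $P\subset\mathbb R^m$ and $G$ be semialgebraic. Then $\Gamma$ has a Robinson stable description at $\bar z$ if and only if (A) and (B) hold near $\bar z$ and each nearby graph point has only finitely many limiting tangent cones.*

*Proof.* If a description exists, (3.3) allows at most $2^l$ limits at each point.

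For the converse we first show that a compact semialgebraic set $\Sigma\subset\mathbb R^{m+n}\times\mathbb R^n$ with finite fibers over $\mathbb R^{m+n}$ is a finite union of compact graphs. We use induction on $\dim\Sigma$, the case of a finite set being clear.

By cell decomposition [5], $\Sigma$ is a finite union of graphs $\Theta_j$ of continuous semialgebraic mappings. Let $\Sigma'$ be the closure of $\bigcup_j(\operatorname{cl}\Theta_j\setminus\Theta_j)$. If it is empty, we are done. Otherwise it has smaller dimension than $\Sigma$, and so it is a finite union of compact graphs $\Sigma_i$. Put
$$\Theta_{ji}:=\{\zeta\in\Theta_j\mid\operatorname{dist}(\zeta;\Sigma_i)=\operatorname{dist}(\zeta;\Sigma')\}.$$
A point of $\operatorname{cl}\Theta_{ji}$ over the domain of $\Theta_j$ belongs to $\Theta_j$, by continuity. Any other point of $\operatorname{cl}\Theta_{ji}$ belongs to $\Sigma'$, and hence to $\Sigma_i$. The sets $\operatorname{cl}\Theta_{ji}$ are therefore compact graphs, and they cover $\Sigma$.

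Now choose $G_0$ in Lemma 3.2 small and semialgebraic, and let $a$ run over a finite $1/2$-net of the unit sphere. The field $z\mapsto\Pi_{N(z)}(a)$ on $G_0$ is semialgebraic and takes values in $\mathbb B$. Its value depends continuously on the cone $T(z)$, which ranges over a compact space. So the closure of its graph has finite fibers.

By the preceding claim, $G_0$ splits into finitely many sets on which this field is uniformly continuous. Every unit vector of $N(z)$ is within $1/2$ of one of the vectors $\Pi_{N(z)}(a)$. Lemmas 3.2 and 2.2 now give the description. ∎

**Example 5.2 (obstructions).**

**(i)** For $\Gamma(p)=|p|\mathbb B\subset\mathbb R^2$, conditions (A) and (B) hold and every value is fully amenable. Every half-plane with the origin on its boundary is a limiting tangent cone at $(0,0)$. Hence there is no Robinson stable description. For $\Gamma(p)=[-|p|,|p|]$ there is one, but Theorem 3.6 excludes any description satisfying MFCQ.

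**(ii)** The convex set $\Omega=\{x\in\mathbb R^3\mid\sqrt{x_1^2+x_2^4}\le x_3\}$ is described by
$$x_1^2+x_2^4\le x_3^2,\qquad\pm x_1\le x_3.$$
At every feasible point the tangent cone is polyhedral and equals the linearized cone, so Abadie's constraint qualification holds everywhere. Along the boundary curves $x_1=sx_2^2$, the normal rays tend to those spanned by $(s/\sqrt{1+s^2},0,-1)$, with $s\in\mathbb R$ arbitrary. Therefore no finite $C^1$ description of $\Omega$ is subregular at the origin.

**(iii)** Let $f\colon\mathbb R\to\mathbb R$ be convex with a dense set of kinks. Its epigraph satisfies (B) and has at most four limiting tangent cones at each point. By Theorem 3.6 and the implicit function theorem, a subregular description at a boundary point would make $f$ locally a maximum of finitely many $C^1$ functions. Then $f$ would be differentiable on some interval, a contradiction. So counting limits cannot replace (C) for general closed sets.

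Our last result is a nonlinear counterpart of Fourier–Motzkin elimination. Its proof uses the fact that (C) involves only a fixed number of points at a time.

**Theorem 5.3 (elimination of variables).** *Let $P=\mathbb R^m$, and let $G$ have a subregular $C^1$ (respectively, $C^{1,1}$) description at $\bar z$. Fix a compact neighborhood $U_0$ of $\bar x$, and put*
$$P_0:=\{p\mid\Gamma(p)\cap U_0\ne\emptyset\}.$$
*If the restriction of $\Gamma$ to $P_0$ is Lipschitz-like around $\bar z$, then $P_0$ has a subregular $C^1$ (respectively, $C^{1,1}$) description at $\bar p$.*

By [7, Theorem 5.1], the Lipschitz-like assumption holds whenever the system describing $G$ is Robinson stable with $P_0$ as its parameter space.

*Proof.* The set $P_0$ is closed. The assumption gives $L\ge1$ with the following lifting property: for $z=(p,x)\in G$ near $\bar z$ and $p'\in P_0$ near $\bar p$, there is $z'=(p',x')\in G$ with $\|z'-z\|\le L\|p'-p\|$. It follows that $T_{P_0}(p)$ is the projection of $T_G(z)$, and that each $u\in T_{P_0}(p)$ has a lift in $T_G(z)$ of norm at most $L\|u\|$.

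Let $G$ satisfy (B) and (C) with $\omega$ and $k$. If $v\in\widehat N_{P_0}(p)\cap\mathbb B$, then $(v,0)\in\widehat N_G(z)$. Hence
$$\langle v,p'-p\rangle\le L^2\omega(\|p'-p\|)\|p'-p\|.$$
This inequality passes to limiting normals and proves (B) for $P_0$.

To prove (C), take $p_0,\dots,p_k\in P_0$ near $\bar p$. Lift $p_0$ starting from $\bar z$. Successively lift each $p_i$ starting from the lift of the nearest earlier point. Induction and the triangle inequality show that the lifts satisfy
$$\|z_i-z_j\|\le2^kL\|p_i-p_j\|\quad\text{for all }i,j.$$
Since $k$ is fixed, all the lifts stay near $\bar z$.

By (C) for $G$, two of them satisfy $\theta(T_G(z_i),T_G(z_j))\le2^kL\,\omega(\|p_i-p_j\|)$. The point of $T_{P_0}(p_i)$ nearest to any $a\in\mathbb B$ has a lift of norm at most $L$, and the same holds for $p_j$. Consequently,
$$\theta\big(T_{P_0}(p_i),T_{P_0}(p_j)\big)\le L\,\theta\big(T_G(z_i),T_G(z_j)\big).$$
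Thus $P_0$ satisfies (B) and (C) with a multiple of $\omega$. Apply Theorem 3.4 or Corollary 3.5. ∎

The Lipschitz-like assumption cannot be dropped, even if $P_0$ is locally convex. The smooth manifold
$$p=(x_1^2+x_2^2+x_3^2,\ x_1^2-x_2^2,\ 2x_1x_2)$$
projects onto the Lorentz cone, which has infinitely many limiting tangent cones at its vertex.

## 6. Concluding Remarks

The existence of a Robinson stable description by finitely many inequalities can be read from the solution map alone. Tangent cones decide the $C^1$ case, and ridges decide the $C^r$ case for finite $r$. Up to reformulation, Robinson stability goes beyond Robinson's constraint qualification only at points where the dimension of the tangent cone is not locally constant.

Several cases are not covered. We required joint continuity of $g$ and $\nabla_xg$ near $\bar z$, whereas [7] requires it only at $\bar z$. For $r\ge2$, parameters were treated only under joint smoothness. We did not characterize subamenable sets with a nonpolyhedral target, nor sets with $C^\infty$ or polynomial subregular descriptions. Our constructions also make no attempt to minimize the number of inequalities, and it would be interesting to express the least possible number geometrically.
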